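# k-Flip Local Search on Formulas of Polynomial Local Treewidth: Tight Exponents under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Szeider observed that k-flip local search for MAX SAT is fixed-parameter tractable on formulas whose incidence graphs have bounded local treewidth. We ask how far the dependence on $k$ can be reduced, for MAX SAT and for SAT, when balls of radius $r$ have treewidth $O(r^\alpha)$. We give deterministic algorithms with parameter dependence $2^{\tilde O(k^e)}$. Here $e=\min\{\alpha,1\}$ in general, and $e=\min\{\alpha,2\alpha/(2\alpha+1)\}$ if clause size and variable occurrence are both bounded. We prove that these exponents are optimal for every rational $\alpha>0$, assuming the Satisfiability Hypothesis of Stearns and Hunt. In particular, under this hypothesis the square root in the exponent that is familiar from planar graphs does not extend to linear local treewidth, or even to bounded layered treewidth. There the optimal exponent is $2/3$ if both bounds are imposed, and $1$ if either is dropped.

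## 1 Introduction

A step of k-flip local search changes the values of up to $k$ variables of a truth assignment. Szeider [20] studied the cost of finding such a step through two problems. The input to both is a CNF formula $F$, an assignment $\tau$ and a parameter $k$.

**k-FLIP MAX SAT.** Can the number of satisfied clauses be increased by changing at most $k$ values of $\tau$?

**k-FLIP SAT.** Can all clauses be satisfied by changing at most $k$ values of $\tau$?

He showed that both problems are W[1]-hard in general, and fixed-parameter tractable if clause size and variable occurrence are bounded. He also pointed out that k-FLIP MAX SAT is fixed-parameter tractable whenever the incidence graphs have bounded local treewidth, a condition that covers both bounded degree and planarity [20, Remark 4]. He left the improvement of the running times to further work.

We determine how much improvement is possible when the local treewidth is polynomial. Let $\mathcal L(\alpha,c)$ be the class of formulas in whose incidence graph every ball of radius $r\ge1$ has treewidth at most $cr^\alpha$. Throughout, $\alpha>0$ is a fixed rational number, and
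$$\gamma=\min\{\alpha,1\},\qquad \beta=\min\Bigl\{\alpha,\frac{2\alpha}{2\alpha+1}\Bigr\}.$$
The notation $O^*$ hides factors polynomial in the input size, and $\tilde O$ hides powers of $\log k$.

An exponent $e$ in the table below stands for two statements about both problems on $\mathcal L(\alpha,c)$. First, they can be solved in time $O^*(2^{\tilde O(k^e)})$. Second, unless the Satisfiability Hypothesis fails, they cannot be solved in time $O^*(2^{O(k^{e-\varepsilon})})$ for any $\varepsilon>0$. The lower bounds hold as soon as $c\ge60$ and the imposed bounds are at least 3.

| size of clauses | occurrence of variables | exponent | for $\alpha=1$ | lower bound | algorithm |
|---|---|---|---|---|---|
| unbounded | unbounded | $\gamma$ | $1$ | Theorem 1 | Theorem 3 |
| unbounded | bounded | $\gamma$ | $1$ | Theorem 1 | Theorem 3 |
| bounded | unbounded | $\gamma$ | $1$ | Theorem 1 | Theorem 3 |
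| bounded | bounded | $\beta$ | $2/3$ | Theorem 1 | Theorem 4 |

The lower bounds in the first three rows also follow from FPT $\ne$ W[1], and so does the one in the last row if $\alpha\le1/2$ (Theorem 2).

The exponent $2/3$ comes from balancing two costs. To keep the local treewidth linear, we spread the $M$ variables of a SAT instance along a line, so that connecting them costs about $M$ flips. With bounded degree, looking up $m$ of their values in a table costs about $m^2$ flips. We need about $M/m$ tables, and $m=\sqrt M$ gives $k\approx M^{3/2}$.

**Related Work.** Fellows et al. [8] gave single-exponential algorithms for local search problems on planar graphs. For vertex cover, Fomin et al. [9] improved this to randomized time $O^*(2^{\tilde O(\sqrt k)})$. They note that their method needs two properties of a graph class: it is minor-closed, and it has linear local treewidth. Theorem 1 shows that for k-flip search the second property alone does not suffice, under the Satisfiability Hypothesis. Recent frameworks with square root exponents concern planar [3] and minor-free graphs [14].

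Closest to our setting is the work of Marx and Pilipczuk [13] on graphs whose balls have $O(r^\delta)$ *vertices*. They obtain the exponent $\delta/(\delta+1)$ for several problems, including local search for vertex cover. For LONG PATH and integers $\delta\ge3$ they prove a lower bound of $1-1/\delta$ under the Exponential Time Hypothesis (ETH). Our balls may have exponentially many vertices, and our lower bounds exploit this.

Kundu et al. [11, Theorem 12.4] show that a subexponential algorithm for MIN-WEIGHT 3-SAT, which is k-FLIP SAT for 3-CNF formulas, implies FPT = W[1]. Theorem 2 extends this to bounded layered treewidth. We avoid ETH because subexponential algorithms for 3-SAT have recently been reported; see [11, 15].

## 2 Preliminaries

### 2.1 Formulas and Graphs

We write $\tau_D$ for the assignment obtained from $\tau$ by flipping the variables in $D$. By $\mathrm{gain}(D)$ we denote the number of clauses satisfied by $\tau_D$ minus the number satisfied by $\tau$. We assume $k\ge2$.

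The *incidence graph* $I$ of $F$ joins each clause to its variables. The *primal graph* $G$ joins two variables if they share a clause. For a set $C$ of variables, $I_C$ is the subgraph of $I$ induced by $C$ and the clauses that contain a variable of $C$. A ball of radius $r$ in $G$, together with its clauses, lies in a ball of radius $2r+1$ in $I$. Hence the following holds for $F\in\mathcal L(\alpha,c)$.

**(L)** If each component of $G[C]$ lies in a ball of $G$ of radius $r\ge1$, then $I_C$ has treewidth $O(r^\alpha)$.

A *layering* of a graph is an ordered partition of its vertices such that each edge lies within a layer or between consecutive layers. A graph has *layered treewidth* at most $c$ if it has a layering and a tree decomposition in which each bag has at most $c$ vertices from each layer. Planar graphs have layered treewidth at most 3, and bounded layered treewidth implies linear local treewidth [6].

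### 2.2 Complexity Assumptions

The *Satisfiability Hypothesis* (SH) [19] states that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of length $M$ can be decided in time $2^{O(M^{1-\varepsilon})}$. The reported algorithms for 3-SAT do not contradict SH [15]. Standard transformations of linear size produce 3-CNF formulas in which each variable occurs in at most three clauses [21]. Thus SH excludes time $2^{O(M^{1-\varepsilon})}$ for such formulas with $M$ variables.

We also use the W[1]-complete problem PARTITIONED CLIQUE [16]. It asks whether a $g$-partite graph with parts $V_1,\dots,V_g$ of size $n$ has a clique on $g$ vertices, and its parameter is $g$. As usual in this context, $o(k^e)$ means $O(k^e/\iota(k))$ for a computable, nondecreasing and unbounded function $\iota$.

## 3 Hardness

A *constraint system* consists of a set $X$ of Boolean variables, which we call *bits*, and constraints $(S_j,R_j)$ for $1\le j\le N$. Here $\emptyset\ne S_j\subseteq X$ is the *scope*, and $R_j\subseteq\{0,1\}^{S_j}$ lists the permitted assignments. We require that each bit lies in one, two or three scopes.

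A *layout* of the system is a graph $\Gamma$ with $X\subseteq V(\Gamma)$, together with closed walks $W_0,\dots,W_N$ of length at least 2, such that:

- $W_0$ visits all bits, and $W_j$ visits all bits of $S_j$ for $j\ge1$;
- every ball of radius $r\ge1$ in $\Gamma$ contains at most $3r^\alpha$ bits.

The *length* of the layout is $\ell=\sum_{j=0}^N|W_j|$.

All our lower bounds rest on the next lemma. It uses implication cycles and a tight flip budget as in [20, Theorem 3], and selection trees as in [10, 11].

**Lemma 1.** *Suppose we are given a constraint system with $N$ scopes of size at most $m$, and a layout of length $\ell$. In time polynomial in $2^m$ and the size of the input we can construct instances $(F_i,\tau,k_i)$, $i=1,2,3$, with the following properties.*

*(a) The assignment $\tau$ falsifies exactly one clause of $F_i$. For both k-flip problems, $(F_i,\tau,k_i)$ is a yes-instance if and only if the system is satisfiable.*

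*(b) $F_1$ and $F_3$ are 3-CNF formulas. In $F_1$ and $F_2$ each variable occurs in at most three clauses.*

*(c) $k_1\le\ell+2Nm^2$, and $k_2,k_3\le\ell+2Nm$. Also $k_i\ge\ell$.*

*(d) $F_i\in\mathcal L(\alpha,60)$. If $\Gamma$ is a path, then the incidence graph of $F_i$ has layered treewidth at most 20.*

*Proof.* Let $T_j$ be a rooted tree whose leaves are the assignments in $\{0,1\}^{S_j}$. For $F_1$ and $F_3$ it is the complete binary tree of depth $|S_j|$, and for $F_2$ it is a star. The formulas $F_1$ and $F_2$ consist of four groups of clauses.

1. We take a variable $s_i$ for each position of $W_0$, with the clauses $\{s_1\}$ and $\{\neg s_i,s_{i+1}\}$ for $1\le i<|W_0|$. We write $s(x)$ for the variable of the first visit to the bit $x$.

2. Let the bit $x$ lie in the scopes with indices $j_1<\dots<j_d$. We take variables $z^{j_a}_{x,b}$ for $1\le a\le d$ and $b\in\{0,1\}$. We add the clause $\{\neg s(x),z^{j_1}_{x,0},z^{j_1}_{x,1}\}$ and the clauses $\{\neg z^{j_a}_{x,b},z^{j_{a+1}}_{x,b}\}$ for $a<d$.

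3. For each $j\ge1$ and $\rho\in R_j$ we take a *row*: one new variable for each position of $W_j$, with binary clauses saying that each variable implies its cyclic successor. We write $y^j_\rho(x)$ for the variable of the first visit to $x\in S_j$.

4. For each $j\ge1$, $x\in S_j$ and $b\in\{0,1\}$ we take a copy of $T_j$ with a variable $t_u$ for each node $u$. The variable of the root is $z^j_{x,b}$, and the others are new. An inner node $u$ receives the clause $\{\neg t_u\}\cup\{t_v:v\text{ is a child of }u\}$. A leaf $\rho$ receives the clause $\{\neg t_\rho,y^j_\rho(x)\}$ if $\rho\in R_j$ and $\rho(x)=b$, and the clause $\{\neg t_\rho\}$ otherwise.

In $F_3$ we build the two copies of $T_j$ for only one bit of $S_j$. For each other bit $x\in S_j$, group 4 instead contains the *link clauses* $\{\neg y^j_\rho(x),z^j_{x,\rho(x)}\}$ for $\rho\in R_j$.

Let $\tau$ be the all-0 assignment. Let $d_{j,x}$ be the number of nodes on a root-to-leaf path of $T_j$ if copies of $T_j$ were built for $x$, and let $d_{j,x}=1$ otherwise. We set
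$$k_i=\ell+\sum_{j=1}^N\sum_{x\in S_j}d_{j,x}.$$
Properties (b) and (c) follow directly from the construction.

**Property (a).** The only clause falsified by $\tau$ is $\{s_1\}$, so the two problems coincide.

Let $\sigma$ be a solution of the system. We set to 1 all variables $s_i$, all variables $z^j_{x,\sigma(x)}$, and for each $j$ the row of $\sigma|_{S_j}$. In each tree with root $z^j_{x,\sigma(x)}$ we also set to 1 the path to the leaf $\sigma|_{S_j}$. This satisfies $F_i$ with exactly $k_i$ flips.

Conversely, consider a satisfying assignment with at most $k_i$ true variables. All $s_i$ are true. Hence for each bit $x$ we can choose a value $\sigma(x)$ such that all variables $z^j_{x,\sigma(x)}$ are true. Each tree rooted at one of these variables contains a true root-to-leaf path. This path ends at some $\rho\in R_j$ with $\rho(x)=\sigma(x)$, and the whole row of $\rho$ is true. In particular, every constraint has a true row.

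The variables $s_i$, the chosen roots with their paths, and one row per constraint already account for $k_i$ true variables. Therefore constraint $j$ has exactly one true row $\rho_j$, and all variables $z^j_{x,1-\sigma(x)}$ are false. For each $x\in S_j$, the tree or the link clause now gives $\rho_j(x)=\sigma(x)$. Thus $\sigma$ is a solution.

**Property (d).** We map the incidence graph to $\Gamma$ by a function $\varphi$. The variables of groups 1 and 3 go to the vertices at their positions on the walks. The variables $z^j_{x,b}$ and all variables of their trees go to $x$. The clause $\{s_1\}$ goes to $\varphi(s_1)$. Every other clause has exactly one negated variable, and goes to the image of that variable. Adjacent vertices have equal or adjacent images.

We *mark* the clauses of groups 2 and 4 and all variables occurring in them. Marked vertices are mapped to bits. The unmarked vertices have degree at most 2 and form paths along the chain of group 1 and along the rows.

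We now give a tree decomposition. Its root bag $B_0$ consists of the clauses of group 2 and their variables. At most 12 of these are mapped to any one bit. Below the root we attach the trees $T_1,\dots,T_N$. The bag of a node $u$ of $T_j$ contains:

- all of $B_0$;
- from each copy of $T_j$, the variable of $u$, the clause of $u$, and the clause of the parent of $u$ if there is one;
- if $u$ is a leaf $\rho\in R_j$, the variables $y^j_\rho(x)$ for $x\in S_j$, and the link clauses containing them.

These bags form a tree decomposition of the subgraph induced by the marked vertices. Each has at most $12+6+2=20$ vertices mapped to any one bit.

An unmarked path $v_1,\dots,v_a$ has a set $K$ of at most two marked neighbors, and $K$ lies in a single bag. To that bag we attach the path of bags $K\cup\{v_i,v_{i+1}\}$ for $1\le i\le a$, where $v_{a+1}=v_a$. These bags have at most four vertices, and they complete the decomposition.

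A ball of radius $r$ in the incidence graph is mapped into a ball of radius $r$ in $\Gamma$, which contains at most $3r^\alpha$ bits. Restricting the decomposition to the former ball thus leaves at most $60r^\alpha$ vertices per bag. If $\Gamma$ is a path, then the preimages of its vertices form a layering, and each bag has at most 20 vertices in each layer. ∎

Every system with $M\ge2$ bits has the following *linear layout*. The graph $\Gamma$ is a path on which consecutive bits have distance $d=\lceil M^{1/\gamma-1}\rceil$. Each walk runs from the first bit to the last and back.

A ball of radius $r$ then contains at most $\min\{M,2r/d+1\}$ bits. If $r\ge M^{1/\gamma}$ then $M\le r^\gamma$, and otherwise $r/d\le r^\gamma$. In both cases the ball contains at most $3r^\gamma\le3r^\alpha$ bits. The length of the layout is $O(NM^{1/\gamma})$, so Lemma 1 gives
$$k_1=O\bigl(N(M^{1/\gamma}+m^2)\bigr),\qquad k_2,k_3=O\bigl(NM^{1/\gamma}\bigr).\tag{1}$$

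**Theorem 1.** *Assume SH and let $\varepsilon>0$. On $\mathcal L(\alpha,60)$, neither k-FLIP SAT nor k-FLIP MAX SAT can be solved*

*(i) in time $O^*(2^{O(k^{\beta-\varepsilon})})$, even if both clause size and variable occurrence are at most 3;*

*(ii) in time $O^*(2^{O(k^{\gamma-\varepsilon})})$, even if either one of these two bounds is imposed.*

*For $\alpha\le1$, both statements remain true if the incidence graph is also required to have layered treewidth at most 20.*

*Proof.* Let $e$ be the exponent in question, $\beta$ or $\gamma$. We may assume $\varepsilon<e$, and we put $\delta=\varepsilon/2$. Let $\psi$ be a 3-CNF formula with $M$ variables, each occurring in at most three clauses. We construct an equivalent k-flip instance with $k=O(M^{1/e+\delta})$ in time $2^{O(M^\theta)}$, for a constant $\theta<1$. Since $(1/e+\delta)(e-\varepsilon)<1$, an algorithm as in the theorem would then contradict SH.

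For an integer $h\le M$, we divide the clauses of $\psi$ into $N=O(M/h)$ groups of at most $h$ clauses and regard each group as one constraint. Then $m\le3h$. We use the linear layout and apply (1).

- For (ii) we take $F_2$ or $F_3$ with $h=\lceil M^{1-\delta}\rceil$. This gives $k=O(M^{1/\gamma+\delta})$.
- For (i) with $\alpha\le1/2$ we take $F_1$ with the same $h$. Here $m^2=O(M^{1/\alpha})$ and $\beta=\alpha$, so $k=O(M^{1/\beta+\delta})$.
- For (i) with $1/2<\alpha\le1$ we take $F_1$ with $h=\lceil M^{1/(2\alpha)}\rceil$. This gives $k=O(M^{1+1/(2\alpha)})=O(M^{1/\beta})$.

In these cases $\Gamma$ is a path, which proves the last sentence of the theorem.

It remains to prove (i) for $\alpha>1$. A line is now too long, so we first rearrange $\psi$ by routing, a standard device for sparsifying constraint systems (compare [12]).

Let $h=\lceil M^{1/(2\alpha)}\rceil$. By repeating literals and clauses, we write $\psi$ as a list of $gh$ clauses with three literal *positions* each, where $g\ge2$ is a power of two and $g=O(M/h)$. We partition the positions in two ways into $g$ parts of size $3h$. Each *initial* part consists of the positions of $h$ clauses. The *final* parts are obtained by sorting the positions by their variables and cutting the list into consecutive pieces.

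The positions are the edges of a $3h$-regular bipartite multigraph between initial and final parts. By König's theorem they split into $3h$ perfect matchings. We take a sorting network with $g$ inputs and $O(g\log^2g)$ comparators [2], and call each of its segments between inputs, comparators and outputs a *wire*. We run the network once for each matching. Input $i$ receives the position of the matching that lies in the $i$-th initial part, and its key is the index of its final part.

Over all runs, each wire carries $3h$ positions. The input wires carry the initial parts, and the output wires carry the final parts. For each wire we introduce a *block* of $3h$ bits, one for each position that it carries. The bit stands for the value of the variable at that position. The constraints are as follows.

- The block of an input wire satisfies its $h$ clauses.
- In the four blocks at a comparator, bits for the same position agree.
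- In the blocks of two consecutive output wires, bits whose positions have the same variable agree.

The positions of a variable are consecutive in the sorted list, so this system is satisfiable if and only if $\psi$ is. Each bit lies in at most three scopes, and $m\le12h$. There are $N=O((M/h)\log^2M)$ constraints and $M'=O(M\log^2M)$ bits.

To obtain $\Gamma$, we arrange the bits of each block as a path. We join the first bits of every two blocks by a new path of length $\Lambda=2\lceil (M')^{1/\alpha}\rceil$. A ball of radius $r<\Lambda/2$ meets at most one block, so it contains at most $2r+1\le3r^\alpha$ bits. A ball of radius $r\ge\Lambda/2$ contains at most $M'\le r^\alpha$ bits.

Each scope consists of at most four blocks, so it is visited by a closed walk of length $O(\Lambda+h)$. All bits are visited by a closed walk of length $O(N(\Lambda+h))$. Lemma 1 gives
$$k_1=O\bigl(N(\Lambda+h^2)\bigr)=O\bigl(M^{1+1/(2\alpha)}\log^4M\bigr)=O(M^{1/\beta+\delta}).$$

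In all four cases $m=O(M^\theta)$ for some $\theta<1$, so the construction takes time $2^{O(M^\theta)}$. ∎

**Theorem 2.** *Assume FPT $\ne$ W[1]. On formulas in $\mathcal L(\alpha,60)$ whose incidence graphs have layered treewidth at most 20, neither k-FLIP SAT nor k-FLIP MAX SAT can be solved*

*(i) in time $O^*(2^{o(k^{\min\{\alpha,1/2\}})})$, even if both clause size and variable occurrence are at most 3;*

*(ii) in time $O^*(2^{o(k^\gamma)})$, even if either one of these two bounds is imposed.*

*Proof.* Consider an instance of PARTITIONED CLIQUE with $g\ge2$ parts of size $n\ge2$, and let $L=\lceil\log_2n\rceil$. For each ordered pair $i\ne j$ we take a block $X_{ij}$ of $L$ bits. For each $i<j$, a constraint requires that $X_{ij}$ and $X_{ji}$ encode adjacent vertices of $V_i$ and $V_j$. For each $i$, further constraints require equality of consecutive blocks in the list $(X_{ij})_{j\ne i}$.

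This system is satisfiable if and only if the clique exists. Each bit lies in at most three scopes, and we have $N\le2g^2$, $M\le g^2L$ and $m=2L$. With the linear layout, Lemma 1 runs in time $(gn)^{O(1)}$. We use $F_1$ for (i), and $F_2$ or $F_3$ for (ii).

Let $e$ be the exponent in the respective statement. By (1) we have $k^e\le f(g)L$ for a polynomial $f$, and clearly $k\ge L$. An algorithm as in the theorem therefore decides the clique instance in time $2^{O(f(g)L/\iota(L))}(gn)^{O(1)}$. If $\iota(L)\ge f(g)$, this is polynomial. Otherwise $n$ is bounded by a computable function of $g$. Hence PARTITIONED CLIQUE would be fixed-parameter tractable. ∎

**Remark 1.** No clause in Lemma 1 has two negative literals. So Theorems 1 and 2 hold for anti-Horn formulas and, after reversing all signs, for Horn formulas.

## 4 Matching Algorithms

For a set $A$ of variables, let $A^+$ be the set of variables at distance at most 2 from $A$ in $G$. We call a set $D$ *anchored at $A$* if $|D|\le k$ and every component of $G[D]$ meets $A^+$.

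**Lemma 2.** *Both k-flip problems reduce to polynomially many instances of the following task, with the same $F$, $\tau$ and $k$. Given a set $A$ with $|A|\le k$, find a set of at most $k$ variables whose gain is at least that of every set anchored at $A$.*

*Proof.* As observed in [20], the gain of $D$ is the sum of the gains of the components of $G[D]$. For k-FLIP MAX SAT it thus suffices to consider connected sets, and we try all singletons $A$.

For k-FLIP SAT we may assume that no clause is empty. We choose a maximal family of pairwise variable-disjoint clauses falsified by $\tau$, and reject if it has more than $k$ members. Otherwise we let $A$ contain one variable from each member. Then $A^+$ contains all variables of falsified clauses. A component of a solution that contains no such variable can be omitted, so every inclusion-minimal solution is anchored at $A$. ∎

The next two lemmas use standard techniques: ball growing [1] combined with multiplicative weights, and dynamic programming on incidence graphs [18].

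**Lemma 3.** *Given a graph $H$ on $n$ vertices, a set $U$ of $s\ge1$ vertices and an integer $t\ge1$, we can compute in time polynomial in $n$ and $t$ a list of vertex sets $Z$ with two properties.*

*(a) For each $Z$ in the list, every component of $H-Z$ that meets $U$ has radius $O(t\log(s+1))$.*

*(b) For each vertex set $D$, some $Z$ in the list satisfies $|D\cap Z|\le|D|/t$.*

*Proof.* Let $\eta=1/(6t)$, and suppose that the vertices have positive weights with sum $w$. We process the vertices $u\in U$ in turn, skipping those that have been deleted. In the remaining graph, let $b_r$ be the weight of the ball of radius $r$ around $u$. We choose the least $r\ge0$ with
$$b_{r+1}-b_r\le\eta(b_r+w/s).$$
We add the vertices at distance exactly $r+1$ to $Z$, and delete them together with the ball.

While the inequality fails, $b_r+w/s$ grows by a factor of at least $1+\eta$ per step. It stays between $w/s$ and $(s+1)w/s$, so $r=O(t\log(s+1))$. The chosen balls are precisely the components of $H-Z$ that meet $U$, which gives (a). They are disjoint, so $Z$ has weight at most $2\eta w$.

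We start with unit weights and run this procedure $J=2t\lceil\log_2(2n)\rceil$ times, doubling the weights on $Z$ after each run. The final total weight is at most $n(1+2\eta)^J$. Hence each vertex belongs to at most $\log_2n+3\eta J\le J/t$ of the sets. Averaging gives (b). ∎

**Lemma 4.** *Let $F\in\mathcal L(\alpha,c)$, and let $I_C$ have treewidth at most $w$, where $w\ge2$. For every $i\le\min\{k,|C|\}$, an $i$-element subset of $C$ of maximum gain can be found in time $O^*(2^{O(w)})$, and also in time $O^*(w^{O(k)})$.*

*Proof.* We can compute a tree decomposition of $I_C$ of width $w'=O(w)$ in time $O^*(2^{O(w)})$ [17], and one of width $w'=w^{O(1)}$ in polynomial time [7]. We convert it into a nice tree decomposition.

For a node $u$, let $C_u$ be the set of variables in the bags at or below $u$. The *state* of a set $D\subseteq C_u$ with $|D|\le k$ consists of:

- the size of $D$ and its intersection with the bag;
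- the clauses of the bag that $\tau_D$ satisfies through a variable in $C_u$ or outside $C$.

Sets with the same state are interchangeable with respect to all clauses that have not yet been forgotten. For each state that occurs, we keep one set that satisfies the most forgotten clauses. Each table is computed from the tables of the children in time polynomial in their size and the input size. There are at most $2^{w'+1}(k+1)$ states, which gives the first bound.

For the second bound, let $a=\lfloor c2^\alpha\rfloor+1$. The graph $K_{a,a}$ has radius at most 2 and treewidth $a$, so it is not a subgraph of $I$. The *type* of a variable records its value under $\tau$ and its signed occurrences in the clauses of the bag. At most $(a-1)\binom{w'+1}{a}$ variables occur in $a$ or more of these clauses, and the other variables have at most $2(2w'+3)^a$ types. So there are $w^{O(1)}$ types. The satisfied clauses in the state of $D$ are determined by the multiset of types in $D$. Hence only $w^{O(k)}$ states occur. ∎

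**Theorem 3.** *For fixed $\alpha$ and $c$, both k-FLIP SAT and k-FLIP MAX SAT can be solved on $\mathcal L(\alpha,c)$ in time $O^*(2^{O((k\log k)^\gamma)})$.*

*Proof.* We solve the task of Lemma 2, which is trivial if $A=\emptyset$. We apply Lemma 3 to $G$ with $U=A$ and $t=3k+1$. For each $Z$ in the list, let $C$ be the union of the components of $G-Z$ that meet $A$. By (L), the graph $I_C$ has treewidth $O((k\log k)^\alpha)$. We apply Lemma 4 to $C$, using its first bound if $\alpha\le1$ and its second bound otherwise. We return the best set found.

Let $D$ be anchored at $A$. By adding at most two vertices per component, we extend it to a set $D'$ with $|D'|\le3k$ all of whose components meet $A$. Some $Z$ in the list is disjoint from $D'$, and for this $Z$ we have $D\subseteq C$. ∎

For bounded degree we use much smaller balls and allow $Z$ to meet the solution. The graph may be exponentially large in $k$, so we cannot afford to guess the vertices of this intersection. Instead we guess branches of a decomposition that contain them, and use precomputed solutions in those branches.

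**Theorem 4.** *For fixed $\alpha$, $c$, $p$ and $q$, both k-FLIP SAT and k-FLIP MAX SAT can be solved in time $O^*(2^{O(k^\beta(\log k)^{\max\{\alpha,1\}})})$ on $q$-CNF formulas in $\mathcal L(\alpha,c)$ in which each variable occurs in at most $p$ clauses.*

*Proof.* By Theorem 3 we may assume $\alpha>1/2$. We solve the task of Lemma 2 for a set $A\ne\emptyset$. Put $m=\lceil k^{1/(2\alpha+1)}\rceil$.

**Decomposition.** The graph $G$ has maximum degree at most $pq$, so $|A^+|=O(k)$. Let $H$ be the subgraph of $G$ induced by the variables at distance at most $k+1$ from $A$. It contains all anchored sets, and it has at most $k$ components, each of radius $O(k^2)$. By (L), the graph $I_{V(H)}$ has treewidth $k^{O(1)}$. Replacing each clause in a bag by its variables in $H$ shows that $H$ has treewidth $k^{O(1)}$ as well.

A *tree-partition* of a graph partitions its vertices into bags, indexed by the nodes of a tree, such that each edge lies within a bag or between adjacent bags. Its width is the size of a largest bag. A graph of treewidth $w\ge1$ and maximum degree $\Delta$ has a tree-partition of width $O(w\Delta)$ [5]. If a tree-partition of width $b$ exists, then one of width $O(b^7)$ can be found in polynomial time [4].

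We thus compute a tree-partition of width $k^{O(1)}$, with nonempty bags, for each component of $H$. Every tree edge is realized by an edge of the component, so the trees have maximum degree $k^{O(1)}$. We join them under a new root with an empty bag. For a node $u$, let $B_u$ be its bag, and let $V_u$ be the union of the bags at or below $u$.

Let $D,D'\subseteq V_u$ agree on $B_u$, and let $E\subseteq V(H)\setminus V_u$. No clause contains both a variable of $E$ and a variable of $V_u\setminus B_u$. Therefore
$$\mathrm{gain}(D\cup E)-\mathrm{gain}(D)=\mathrm{gain}(D'\cup E)-\mathrm{gain}(D').\tag{2}$$

**Algorithm.** We process the nodes from the leaves to the root. The table of $u$ has a cell $(Y,i)$ for each $Y\subseteq B_u$ with $|Y|\le m$ and each $i\le k$. The cell stores the set of largest gain found so far among the sets $D\subseteq V_u$ with $D\cap B_u=Y$ and $|D|=i$. To fill the table, we run through all combinations of the following choices.

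1. A set $Y\subseteq B_u$ with $|Y|\le m$.

2. A subtree $T$ with root $u$ and at most $k/m+1$ nodes. We call a node a *frontier node* if it lies outside $T$ and its parent lies in $T$. Let $U$ consist of $A^+\cap V_u$ and the bags of all nodes of $T$ and all frontier nodes. Then $|U|=k^{O(1)}$.

3. A set $Z$ from the list that Lemma 3 provides for $H[V_u]$, $U$ and $t=m^2$.

4. A set $Q\subseteq Z$ of at most $k/m^2$ variables from the bags of $T-u$.

5. A set $P$ of at most $k/m^2$ frontier nodes and, for each $v\in P$, a set $D_v$ stored in the table of $v$.

Put $E=Y\cup Q\cup\bigcup_{v\in P}D_v$. Let $C$ be the union of the components of $H[V_u]-Z$ that meet $U$, with $B_u$ and all sets $V_v$ for $v\in P$ removed. Then $C$ is disjoint from $E$. By Lemma 3 and (L), the graph $I_C$ has treewidth $O((m^2\log k)^\alpha)$.

We apply Lemma 4 to $C$ and the assignment $\tau_E$. For each set $D_0$ that it returns, we offer $E\cup D_0$ to the appropriate cell, provided that this set has at most $k$ elements. At the end we return the best set stored at the root.

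**Running time.** Choice 1 has $2^{O(m\log k)}$ outcomes, and the same bound holds for the size of a table. Choice 2 has $2^{O((k/m+1)\log k)}$ outcomes, since $T$ is described by a depth-first traversal in a tree of degree $k^{O(1)}$. Choice 3 has polynomially many. Choices 4 and 5 together have $2^{O((k/m^2)\,m\log k)}$. Including Lemma 4, the exponent of the running time is
$$O\bigl((m+k/m)\log k+(m^2\log k)^\alpha\bigr).$$
Each of $m$, $k/m$ and $m^{2\alpha}$ is $O(k^\beta)$, which gives the stated bound.

**Correctness.** Fix a set $D^*$ anchored at $A$. Call a node $u$ *light* if $|D^*\cap B_u|\le m$, and *heavy* otherwise. The bags are disjoint, so at most $k/m$ nodes are heavy.

*Claim: If $u$ is light, then its cell $(D^*\cap B_u,\,|D^*\cap V_u|)$ receives a set whose gain is at least $\mathrm{gain}(D^*\cap V_u)$.*

We argue by induction from the leaves. Choose $Y=D^*\cap B_u$. Let $T$ consist of $u$ and all heavy descendants that are reached from $u$ through heavy nodes only. Then all frontier nodes are light. Choose $Z$ with $|D^*\cap Z|\le k/m^2$, and let $Q$ be the part of $D^*\cap Z$ in the bags of $T-u$. Let $P$ be the set of frontier nodes $v$ for which $V_v$ meets $D^*\cap Z$. For $v\in P$, let $D_v$ be the set provided by the induction hypothesis. The algorithm considers this combination of choices.

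We show that $C$ contains the remainder
$$D_1=(D^*\cap V_u)\setminus\Bigl(Y\cup Q\cup\bigcup_{v\in P}V_v\Bigr).$$
Let $x\in D_1$. Then $x$ lies neither in $B_u$ nor in any $V_v$ with $v\in P$. If $x$ lies in a bag of $T$, then $x\in U\setminus Z$, and so $x\in C$.

Otherwise $x\in V_v$ for a frontier node $v\notin P$. Since $D^*$ is anchored, $G[D^*]$ contains a path from $x$ to $A^+$. This path can leave $V_v$ only from a vertex of $B_v$. Hence it reaches $B_v\cup(A^+\cap V_v)\subseteq U$ while still inside $D^*\cap V_v$. As $v\notin P$, this initial part of the path avoids $Z$. Again $x\in C$.

Thus the call to Lemma 4 returns a set $D_0$ with $|D_0|=|D_1|$ and $\mathrm{gain}(E\cup D_0)\ge\mathrm{gain}(E\cup D_1)$. The set $E\cup D_1$ arises from $D^*\cap V_u$ by replacing $D^*\cap V_v$ with $D_v$, for one $v\in P$ after another. Each replacement preserves the size and the intersection with $B_u$, and by (2) it does not decrease the gain. This proves the claim.

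The root is light, so the returned set has gain at least $\mathrm{gain}(D^*)$. ∎

**Remark 2.** For planar incidence graphs and bounded variable occurrence, k-FLIP MAX SAT can be solved in randomized time $O^*(2^{\tilde O(\sqrt k)})$. Indeed, a connected improving set and its clauses form a connected subgraph of $I$ on $O(k)$ vertices. By [9, Theorem 1], we can sample in polynomial time an induced subgraph of treewidth $\tilde O(\sqrt k)$ that contains it with probability at least $1/O^*(2^{\tilde O(\sqrt k)})$. We then apply Lemma 4 to the sampled variables all of whose clauses were sampled. The reduction of Theorem 1 is deterministic. So if SH also holds for randomized algorithms, this running time cannot be extended to subcubic incidence graphs of bounded layered treewidth.

## 5 Conclusion

Assuming SH, we have determined the power of $k$ in the exponent of the running time of k-FLIP SAT and k-FLIP MAX SAT on formulas of polynomial local treewidth. Bounding only the clause size or only the variable occurrence never changes this power. Bounding both lowers it exactly when $\alpha>1/2$.

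Two questions remain. First, our bounds leave a factor $k^{o(1)}$ in the exponent undetermined. Second, for bounded degree and linear local treewidth, the assumption FPT $\ne$ W[1] gives us only the exponent $1/2$. We do not know whether it also implies the exponent $2/3$.
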